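# A short proof of posterior consistency for related densities under hierarchical Pólya trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hierarchical Adaptive Pólya Tree of Christensen and Ma is a prior on several related densities in which hidden Markov states govern the amount of shrinkage. Its main theoretical guarantee is weak posterior consistency whenever the true distributions are absolutely continuous with respect to the prior mean. We give a short and elementary proof of this theorem. Conditioning on the hidden states at a single level of the tree expresses the posterior of the masses at that level as a finite mixture of multinomial posteriors. Every component has a prior with full support, so the mixture concentrates whatever its weights are. The argument needs neither Schwartz's theorem nor any approximation of the true densities. It also covers unbounded densities, which the original statement allows but the original proof does not treat.

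## 1. Introduction

A hierarchical prior for related samples pulls their distributions towards one another. A basic requirement is that enough data should overcome this pull, so that the posterior recovers each sampling distribution. This deserves particular attention when the prior can tie the distributions together exactly on parts of the sample space.

Two classical approaches lead to such consistency results. Freedman (1963) and Fabius (1964) work with tail-free priors, including the ordinary Pólya tree. For these priors the posterior of the masses of a finite partition depends only on the counts, so the problem is multinomial. Diaconis and Freedman (1990) give bounds for multinomial posteriors that hold uniformly in the data. This approach is fragile under mixing: even a mixture of a tail-free prior and a point mass can be inconsistent (Freedman and Diaconis, 1983). Schwartz (1965) instead derives consistency from positive prior mass on Kullback–Leibler neighborhoods of the truth.

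Pólya trees with latent stopping or shrinkage states are not tail-free in general, and their weak consistency has been obtained by the second approach. Wong and Ma (2010) treat the optional Pólya tree and Ma (2017) the Markov adaptive Pólya tree, both for bounded densities. Christensen and Ma (2020) adapt Ma's argument to their Hierarchical Adaptive Pólya Tree (HAPT). These are the closest earlier proofs we know of. Later work on related models includes contraction rates for smooth densities (Castillo and Randrianarisoa, 2021) and consistency for randomly truncated trees (Beraha and Møller, 2025).

We show that the first approach applies to the HAPT after conditioning on the states at one level, and we use it to prove Theorem 3 of Christensen and Ma. The reduction to counts is the idea of Freedman and Fabius, and our multinomial estimate is a crude form of that of Diaconis and Freedman. The conditional independence we use also underlies message passing on hidden Markov trees (Crouse et al., 1998; Ma, 2017). Our contribution is to observe that fixing one level of states separates the coarse scales from the fine ones while leaving the coarse masses with full support.

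Section 2 recalls the model and compares the two proofs. Section 3 gives the mixture form of the posterior, Section 4 states the results, and Section 5 discusses their scope. The supplementary material contains the complete argument.

## 2. Model

### 2.1. The recursive partition

Let $\Omega$ be a separable metric space with nested Borel partitions $\mathcal A_0=\{\Omega\},\mathcal A_1,\dots$, in which each region $A\in\mathcal A_m$ has two children $A_\ell,A_r\in\mathcal A_{m+1}$. We call $m$ the depth of $A$ and write $A_m(x)$ for the region of depth $m$ containing $x$.

As usual, the regions shrink to points: every neighborhood of $x$ contains $A_m(x)$ for large $m$. In particular they generate the Borel sets. For partitions into intervals or rectangles, such as the dyadic partition of $(0,1]$ used by Christensen and Ma, the condition says only that the regions separate points.

The prior mean $Q_0$ gives positive mass to every region, so that the Beta laws below are defined. We set $\theta_0(A)=Q_0(A_\ell\mid A)$.

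### 2.2. The shrinkage states

The Stochastically Increasing Shrinkage (SIS) prior gives each region a state $S(A)\in\{1,\dots,I\}$, where $I\ge2$. The state of the root has a law that is not concentrated on $I$. Every other state is drawn given its parent's state, using a transition matrix $\Gamma(A)$. A region in state $j$ then independently receives a concentration parameter from a law $F_j$ on $(0,\infty]$. The law $F_I$ is the point mass at $\infty$, representing complete shrinkage, and the other $F_j$ are not.

Christensen and Ma take $\Gamma_{jh}(A)\propto e^{\beta(h-j)}\mathbf 1(h\ge j)$. We use only the following properties of this choice: for some $\gamma>0$,

$$
\Gamma_{II}(A)=1,\qquad \gamma\le\Gamma_{jI}(A)<1\quad\text{for } j<I. \tag{1}
$$

### 2.3. The hierarchical prior

Draw $(S_\nu,\nu)$ and $(S_\tau,\tau)$ from two independent SIS priors. Then, independently over regions, draw

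$$
\begin{aligned}
\theta(A)&\sim\operatorname{Beta}\big(\theta_0(A)\nu(A),\,(1-\theta_0(A))\nu(A)\big),\\
\theta_i(A)\mid\theta(A)&\overset{iid}{\sim}\operatorname{Beta}\big(\theta(A)\tau(A),\,(1-\theta(A))\tau(A)\big),\qquad i=1,\dots,k.
\end{aligned}
$$

Infinite concentration means a point mass at the mean. All these variables lie in $(0,1)$ almost surely. The sample distributions are defined by $Q_i(A_\ell\mid A)=\theta_i(A)$.

We denote this prior by $\pi$ and prior expectation by $\mathbb E$. The data $D_n=(X_{ij}:i\le k,\ j\le n)$ are modeled as conditionally independent, with $X_{ij}\sim Q_i$.

### 2.4. Comparison to the existing proof

Our argument differs from that of Christensen and Ma in three respects.

1. **No approximation of densities.** Their proof applies Lusin's theorem, builds step functions from a modulus of continuity, normalizes them, shows that they carry prior mass, and bounds three Kullback–Leibler error terms. The true densities never appear in ours.

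2. **No general consistency theorem.** Their proof rests on Schwartz's theorem, and hence on the construction of exponentially consistent tests. We use Pinsker's inequality on a finite set and the strong law for cell frequencies.

3. **No boundedness.** Their proof begins by taking a finite upper bound on the true density. Remark 1 shows that no argument based on Kullback–Leibler support can reach every distribution allowed by the statement.

## 3. Bayesian inference at a fixed depth

Fix $m\ge1$. Let $\Delta$ be the compact set of $k$-tuples of probability vectors indexed by $\mathcal A_m$, with the maximum norm $\|\cdot\|$. Define $p,\hat p\in\Delta$ and the multinomial likelihood $L$ by

$$
p_i(A)=Q_i(A),\qquad
\hat p_i(A)=\frac1n\sum_{j=1}^n\mathbf 1(X_{ij}\in A),\qquad
L(p)=\prod_{i=1}^k\prod_{A\in\mathcal A_m}p_i(A)^{n\hat p_i(A)},
$$

where $0^0=1$. Let

$$
T=\big(S_\nu(A),S_\tau(A)\big)_{A\in\mathcal A_m}
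$$

collect the states at depth exactly $m$. Throughout, $t$ ranges over the finitely many values with $\pi(T=t)>0$, and $\Lambda_t$ is the prior law of $p$ given $T=t$.

Section S1 shows that, for Borel sets $B\subset\Delta$,

$$
\pi(p\in B\mid D_n)=\frac{\sum_t c_t\int_B L\,d\Lambda_t}{\sum_t c_t\int_\Delta L\,d\Lambda_t}, \tag{2}
$$

where the $c_t\in(0,\infty)$ depend on the data but not on $B$. The formula holds whenever the marginal likelihood is finite, which is the case for $Q_0^{\otimes kn}$-almost every data set. The positions of the observations within their regions affect only the $c_t$, and we never need to estimate these numbers.

## 4. Theoretical results

The first result says that no value of $T$ restricts the coarse masses.

**Proposition 1.** (Conditional prior support) *Each $\Lambda_t$ gives positive mass to every nonempty relatively open subset of $\Delta$.*

Together with (2), this forces the posterior to follow the empirical frequencies.

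**Proposition 2.** (Concentration at a fixed depth) *For each $m\ge1$ and $\epsilon>0$ there is a constant $C<\infty$ such that*

$$
\pi\big(\|p-\hat p\|\ge\epsilon\mid D_n\big)\le Ce^{-n\epsilon^2}
$$

*for every $n$ and every data set with finite marginal likelihood.*

From this we obtain Theorem 3 of Christensen and Ma.

**Theorem 1.** (Posterior consistency) *Suppose that the $X_{ij}$ are independent, with $X_{ij}\sim P_i$ and $P_i\ll Q_0$ for $i=1,\dots,k$. Then almost surely, for every weak neighborhood $U$ of $P_1\times\dots\times P_k$,*

$$
\pi(Q_1\times\dots\times Q_k\in U\mid D_n)\longrightarrow1\qquad\text{as } n\to\infty,
$$

*and the convergence is exponentially fast.*

**Remark 1.** The theorem includes distributions outside the Kullback–Leibler support of the prior. Take the transition matrix of Christensen and Ma with $\beta\ge0$. A child retains its parent's state $j<I$ with probability at most $1/2$. Each connected cluster of regions in state $j$ is therefore a critical or subcritical Galton–Watson tree with binomial offspring, and is almost surely finite. Since states never decrease, only finitely many regions have a state below $I$.

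Hence $dQ_i/dQ_0$ is almost surely bounded, and $\mathrm{KL}(P_i,Q_0)=\infty$ implies $\mathrm{KL}(P_i,Q_i)=\infty$ almost surely. An example, with $Q_0$ uniform on $(0,1]$, is the density $1/\{x\log^2(e/x)\}$.

## 5. Discussion

The proof depends on conditioning on the right states. If we fix none, the fine structure of the data enters the posterior of the coarse masses. If we fix all of them, complete shrinkage near the root can force $Q_1=\dots=Q_k$, and we would have to show that such configurations lose posterior weight. Fixing one level avoids both difficulties, because complete shrinkage seen at depth $m$ may always have begun at depth $m$.

Like the original theorem, the result concerns a fixed partition, a fixed number of samples and the weak topology. The constant in Proposition 2 depends on the depth, and we make no claim about convergence of the densities in $L_1$.

## Supplementary material

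### S1: Derivation of the posterior

*Existence of the likelihood.* For completeness we first check that the model has densities, using the stopping argument of Wong and Ma (2010). Call a region *stopped* if both its states equal $I$. On a stopped region and all its descendants $\theta_i=\theta=\theta_0$, so $Q_i$ is a multiple of $Q_0$ there.

By (1), a region of depth $d$ is unstopped with probability at most $2(1-\gamma)^d$. Given the states, the $\theta_i(A)$ are independent over regions with means $\theta_0(A)$, so $Q_i(A)$ has conditional mean $Q_0(A)$. The expected total $Q_i$-mass of the unstopped regions of depth $d$ is thus at most $2(1-\gamma)^d$, which tends to zero. Hence $Q_i$ is almost surely carried by the stopped regions, and has $Q_0$-density

$$
q_i(x)=\lim_{d\to\infty}\frac{Q_i(A_d(x))}{Q_0(A_d(x))}.
$$

For each $x$, this ratio is almost surely positive and eventually constant. The marginal likelihood $Z=\mathbb E\prod_{i,j}q_i(X_{ij})$ is therefore positive. As a function of the data it integrates to one against $Q_0^{\otimes kn}$, so it is finite almost everywhere.

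*Proof of (2).* Fix data with $Z<\infty$. The mass of a region is the product of the splitting fractions along its branch. Separating the first $m$ factors gives

$$
\prod_{i,j}q_i(X_{ij})=L(p)\,W,
$$

where $p$ is a function of the $\theta_i(A)$ at depths less than $m$, and $W>0$ is a function of those at depths at least $m$.

The variables at each region are generated from that region's states alone, and the states deeper than $m$ depend on the shallower ones only through $T$. So $p$ and $W$ are independent given $T$, and

$$
\mathbb E\big[\mathbf 1_B(p)L(p)W\big]=\sum_t c_t\int_B L\,d\Lambda_t,
\qquad c_t=\pi(T=t)\,\mathbb E[W\mid T=t].
$$

For $B=\Delta$ the left side is $Z$. Since $L(p)>0$ almost surely, each $c_t$ is finite. Bayes' formula now gives (2). ∎

### S2: Proofs of the results in Section 4

**Proof of Proposition 1: Conditional prior support.** We first show that the event

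$$
E=\{T=t,\ \text{and }\tau(A)<\infty\text{ for every } A \text{ of depth less than } m\}
$$

has positive probability. Take a configuration of $S_\tau$ on depths $0,\dots,m$ that has positive probability and agrees with $t$. Working from the root down to depth $m-1$, replace each state $I$ by a state below $I$ that has positive probability given the parent's current state. This is possible because $\Gamma_{jI}<1$ for $j<I$, and at the root by the assumption on its law.

The transitions into the unaltered states still have positive probability. A region whose original state was below $I$ has no altered ancestor, because $I$ is absorbing. A state $I$ at depth $m$ can follow any parent state, by (1). So the new configuration has positive probability. Since $S_\nu$ is independent of $(S_\tau,\tau)$, and $F_j$ charges $(0,\infty)$ for $j<I$, we get $\pi(E)>0$.

Now condition on the states, $\tau$ and $\theta$. On $E$, the $k(2^m-1)$ variables $\theta_i(A)$ at depths less than $m$ are independent, with Beta densities that are positive on $(0,1)$. The array $p$ is their image under a continuous map from $[0,1]^{k(2^m-1)}$ onto $\Delta$. A nonempty open subset of $\Delta$ has a nonempty open preimage in this cube, so it has positive conditional probability on $E$. Integrating over $E\subset\{T=t\}$ completes the proof. ∎

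**Proof of Proposition 2: Concentration at a fixed depth.** Pinsker's inequality implies that probability vectors $u,v$ satisfy

$$
\mathrm{KL}(u,v)=\sum_A u(A)\log\frac{u(A)}{v(A)}\ \ge\ 2\max_A|u(A)-v(A)|^2 .
$$

Therefore

$$
\frac{L(p)}{L(\hat p)}=\exp\Big\{-n\sum_{i=1}^k\mathrm{KL}(\hat p_i,p_i)\Big\}\le e^{-2n\epsilon^2}
\qquad\text{if }\|p-\hat p\|\ge\epsilon. \tag{3}
$$

Put $\lambda=e^{-\epsilon^2/k}$. For $u\in\Delta$, let $G(u)=\{p\in\Delta:p_i(A)>\lambda u_i(A)\text{ for all } i,A\}$. Then

$$
\frac{L(p)}{L(\hat p)}\ge\lambda^{kn}=e^{-n\epsilon^2}\qquad\text{if } p\in G(\hat p). \tag{4}
$$

The set $G(u)$ is open in $\Delta$ and contains the array with entries $\lambda u_i(A)+(1-\lambda)2^{-m}$. So $\Lambda_t(G(u))>0$ by Proposition 1. Because the inequalities defining $G(u)$ are strict, Fatou's lemma shows that $u\mapsto\Lambda_t(G(u))$ is lower semicontinuous. As $\Delta$ is compact and there are finitely many $t$, there is $a>0$ with $\Lambda_t(G(u))\ge a$ for all $t$ and $u$.

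Using (3) in the numerator of (2) and (4) in the denominator,

$$
\pi\big(\|p-\hat p\|\ge\epsilon\mid D_n\big)
\le\frac{e^{-2n\epsilon^2}\sum_t c_t}{a\,e^{-n\epsilon^2}\sum_t c_t}
=a^{-1}e^{-n\epsilon^2}. \qquad ∎
$$

**Proof of Theorem 1: Posterior consistency.** Since $P_i\ll Q_0$, the marginal likelihood is almost surely finite for all $n$. By the strong law, almost surely $\hat p_i(A)\to P_i(A)$ for every $i$ and each of the countably many regions $A$. Fix a data sequence with both properties, and write $P=P_1\times\dots\times P_k$.

Every weak neighborhood of $P$ contains a finite intersection of sets of the form

$$
U=\Big\{R:\int f\,dR<\int f\,dP+\delta\Big\},
$$

with $\delta>0$ and $f$ bounded and continuous on $\Omega^k$. It suffices to treat one such set.

Let $f_m$ be the function that equals, on each product of $k$ regions of depth $m$, the supremum of $f$ over that product. The regions shrink to points, so $f_m\downarrow f$. By bounded convergence we can fix $m\ge1$ with $\int f_m\,dP<\int f\,dP+\delta$. Now

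$$
\int f\,d(Q_1\times\dots\times Q_k)\le\int f_m\,d(Q_1\times\dots\times Q_k).
$$

The right side is a polynomial in $p$, and its value at $p^0=(P_i(A))_{i\le k,\,A\in\mathcal A_m}$ is $\int f_m\,dP$. By continuity there is $\epsilon>0$ such that $\|p-p^0\|<2\epsilon$ implies $Q_1\times\dots\times Q_k\in U$.

For all large $n$ we have $\|\hat p-p^0\|<\epsilon$, and Proposition 2 then gives

$$
\pi(Q_1\times\dots\times Q_k\notin U\mid D_n)
\le\pi\big(\|p-\hat p\|\ge\epsilon\mid D_n\big)
\le Ce^{-n\epsilon^2}\longrightarrow0. \qquad ∎
$$
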